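# Tree Gradient Coding with Coded Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree Gradient Coding (TGC) aggregates gradients over a tree with $L$ layers in which any $s$ of the $n$ children of each parent may straggle. Its computation load is optimal for uncoded data. We ask how far the load can fall for least-squares regression when workers store linear combinations of samples and messages are combined linearly. Let $m=n-s\ge2$ and $s\ge1$. If, as in TGC, each worker uploads the same function of the data under all straggler patterns, the load is at least $1/\sum_{l=1}^L((m+1)/2)^l$, however long the uploads are. This bound is attained when $m$ is odd or $s=1$. Thus the factor of about two lost by Lagrange coding is unavoidable in this class, and it is lost again in every layer. If uploads may depend on the stragglers below the sender but are no longer than one gradient, the loss becomes subexponential. For fixed $n,s$ and large enough model dimension, the optimal load is $m^{-L}$ times a factor between $e^{\Omega(L^{1/3})}$ and $e^{O(L^{1/2})}$. The upper bound extends to all gradients that are polynomials of fixed degree in the sample.**

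## I. Introduction

Gradient Coding (GC) [3] protects synchronous gradient descent from stragglers by replicating data among workers that all report to one master. To relieve the master's link, Reisizadeh, Prakash, Pedarsani and Avestimehr [1], [2] arranged the workers in a tree and applied GC at every parent. Their scheme, TGC, attains the minimum load among uncoded placements. Later work treats non-uniform loads [4] and hierarchies with relays [5], [6], still with uncoded data.

A separate line of work encodes the data itself. Polynomially Coded Regression (PCR) [8] and Lagrange Coded Computing [9] let a master recover a least-squares gradient from any $m$ workers that each store about a $2/m$ fraction of the data. This is twice the counting bound $1/m$, and [8] leaves that gap open. Matching converses are known when each worker processes a single coded block of each input [9], [11]. Hierarchical data encoding has also been studied for matrix multiplication [10].

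In a star, a factor of two is a small matter. In a tree it could be paid $L$ times. We therefore ask: *what is the minimum load of the TGC problem with coded data, and does the loss of Lagrange coding compound with depth?*

For least squares with linear encoding and combining, the answer depends on a feature of TGC that plays no role for uncoded data: every parent decodes a message that was fixed in advance. With fixed messages the loss compounds, and we find the exact load when $n-s$ is odd or $s=1$. With adaptive messages of gradient length, the load drops to $(n-s)^{-L+o(L)}$ for large models. The remaining overhead still grows faster than every polynomial in $L$.

Both converses rest on one inequality for linearly dependent spaces of bilinear forms (Lemma 4). It is related in spirit to the Singleton bound for products of codes [12], and it is stated for a functional due to Strassen [13].

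**Notation.** The *height* of a node is the number of layers below it. For vector spaces, $+$ denotes the sum and $\oplus$ the direct sum. Throughout, $1\le s\le n-2$ and $m=n-s$.

## II. Background

The data set $\mathcal D$ consists of $d$ samples, the rows of $[X\ \ y]$ with $X\in\mathbb R^{d\times p}$. At the model $\theta\in\mathbb R^p$, the least-squares gradient is
$$\mathbf g=X^\top e,\qquad e=X\theta-y .$$
For any array $\mathcal P$ of samples, coded or not, $\mathbf g_{\mathcal P}$ denotes the sum of their gradients.

In an $(n,L)$–regular tree, the master is the root, there are $L$ layers of workers, and every parent has $n$ children. The *load* $r$ is the largest number of samples stored by a worker, divided by $d$. For uncoded data and $s$ stragglers per parent, the minimum load is [1, Theorem 1]
$$r_{\mathsf{TGC}}=\Big(\sum_{l=1}^L\Big(\frac n{s+1}\Big)^l\Big)^{-1}. \tag{1}$$

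**Example 1** (Coding the data [8]). Split $\mathcal D$ into halves and let worker $i$ store $\mathcal D(i)$, where $\mathcal D(z)=(1-z)\mathcal D_1+z\mathcal D_2$. The vector $\mathbf g_{\mathcal D(z)}$ is quadratic in $z$, and $\mathbf g=\mathbf g_{\mathcal D(0)}+\mathbf g_{\mathcal D(1)}$. Hence any three workers suffice at load $1/2$. With five workers and two stragglers, GC needs load $3/5$.

More generally, suppose the gradient of one sample is a polynomial of degree at most $\delta$ in that sample. For least squares, $\delta=2$. The *$K$-part Lagrange code* [9] splits an array $\mathcal P$ into $K$ equal parts and takes the polynomial $\mathcal P(z)$ of degree less than $K$ whose values at $1,\dots,K$ are these parts. Then $\mathbf g_{\mathcal P(z)}$ has degree at most $\delta(K-1)$. Therefore
$$\mathbf g_{\mathcal P}\text{ is a linear combination of any }\delta(K-1)+1\text{ evaluations of }\mathbf g_{\mathcal P(z)}\text{ at distinct points.} \tag{2}$$

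## III. Motivating Example and Main Results

**Example 2.** Let $n=5$, $s=2$ and $L=2$, so that $r_{\mathsf{TGC}}=9/40$. Make the $i$th worker of the first layer responsible for the $d/2$ coded samples $\mathcal D(i)$ of Example 1. It keeps $d/6$ of them and encodes the other $d/3$ for its children in the same way. Every worker now stores $d/6$ samples, and every parent decodes from any three children.

With $L$ layers, this construction has load of order $2^{-L}$. Yet more than $3^L$ workers contribute to the master's result, so counting alone would permit load of order $3^{-L}$. Our results determine which of these two rates is correct.

A *pattern* specifies $m$ non-straggling children for every parent.

**Definition 1.** A *scheme* of load $r$ operates as follows.

- Worker $v$ stores $C_vX$ and $C_vy$, where $C_v$ is a real matrix with at most $k=rd$ rows, chosen independently of $\theta$ and of the pattern. The master stores nothing.
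- Each worker evaluates any number of twice continuously differentiable functions of its stored data. It uploads linear combinations of these values and of the entries uploaded by its non-straggling children. The functions may depend on $\theta$. The coefficients may depend on $\theta$ and on the pattern inside the worker's sub-tree.
- For every data set, model and pattern, the master obtains each entry of $\mathbf g$ as a linear combination of the entries it receives. Its coefficients may depend on $\theta$ and on the pattern.

A scheme is *fixed* if each worker's upload is the same function of the data for all patterns. We put no limit on its length. A scheme is *adaptive* if uploads may vary with the pattern but have at most $p$ entries.

TGC is a fixed scheme. In an adaptive scheme, we do not count the header that identifies the contributing workers, since its size depends on neither $p$ nor $d$. In achievability statements, $d$ is assumed to be suitably divisible.

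**Theorem 1.** *For least squares, every fixed scheme has load at least*
$$r_{\mathsf{fix}}=\Big(\sum_{l=1}^L\Big(\frac{m+1}2\Big)^l\Big)^{-1}. \tag{3}$$
*If $m$ is odd or $s=1$, this load is achieved with uploads of length $p$. If $m$ is even, the load given by (3) with $m/2$ in place of $(m+1)/2$ is achievable.*

**Theorem 2.** *For least squares and every $p$, every adaptive scheme has load*
$$r\ \ge\ \tfrac1{40}\,(4/3)^{\lfloor L^{1/3}\rfloor}\,m^{-L}. \tag{4}$$
*Conversely, suppose the per-sample gradient is a polynomial of degree at most $\delta$ in the sample, where $\delta\ge2$. Let $h=\lceil\sqrt{L\ln\delta/\ln m}\,\rceil$. If $p\ge m^h$, there is an adaptive scheme with*
$$r\ \le\ m\,e^{2\sqrt{L\ln m\ln\delta}}\;m^{-L}. \tag{5}$$

**Remark 1.** Expression (3) is the TGC load of a tree with $m+1$ children and one straggler per parent. Thus, for fixed schemes, coding the data gains nothing against one straggler per parent. For odd $m$, it makes the other $s-1$ stragglers cost no more than their absence.

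**Remark 2.** For $L=1$, Theorem 1 says that recovery from any $m<n$ workers requires $m\ge2/r-1$. This is the threshold of PCR when $1/r$ is an integer. In that case it closes the gap of [8] for the schemes of Definition 1, with arbitrarily fine partitions of the data and arbitrarily long uploads.

**Remark 3.** For fixed $n,s$ and large enough $p$, the optimal adaptive load for least squares is $m^{-L+o(L)}$. On the ternary tree with $s=1$, for example, the best fixed scheme has load $\Theta((2/3)^L)$, while the best adaptive scheme has load $2^{-L+o(L)}$. For uncoded data adaptivity gives no gain, because the lower bound behind (1) constrains only the placement.

**Remark 4.** The growing factor in (4) is caused by the limit on upload length. Without that limit, all workers could share one Lagrange code and forward everything they receive. The master would obtain more than $m^L$ evaluations, so (2) would give $r\le2m^{-L}$.

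Theorem 1 follows from Lemmas 1 and 5, and Theorem 2 from Lemmas 2 and 7.

## IV. Achievability and Converse

### A. Achievability

**Lemma 1** (Achievability, fixed). *For least squares and $K=\lceil m/2\rceil$, there is a fixed scheme with uploads of length $p$ and load $1/(K+\dots+K^L)$. For $s=1$, the load $r_{\mathsf{fix}}$ is achievable.*

*Proof.* We use the recursion of [1] with a Lagrange code in place of GC. Let $d=(K+\dots+K^L)k$. The master encodes $\mathcal D$ for its children with the $K$-part code.

A worker of height $t$ is assigned $(1+K+\dots+K^t)k$ coded samples. It keeps $k$ of them and encodes the rest for its children with the $K$-part code. It uploads the gradient of its whole assigned array. This is possible by (2), since $2K-1\le m$.

For $s=1$, (1) and (3) coincide, so TGC itself achieves $r_{\mathsf{fix}}$. ∎

The adaptive scheme first spends $h$ layers on shortening the messages, using the splitting idea of [7] and its hierarchical form [6]. The freed bandwidth then allows the rest of the tree to decode only once every $h$ layers. Assume $h\le L$ and $p\ge m^h$.

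**Task Allocation:**

1) Every node in layers $0,\dots,h$ is assigned all of $\mathcal D$.
2) Divide the remaining $L-h$ layers into $\lceil(L-h)/h\rceil$ consecutive blocks, each of at most $h$ layers. The nodes in layer $h$ and in the last layer of each block are called *heads*.
3) Suppose a head lies directly above a block of $h'$ layers. It encodes its assigned array with the $\lceil m^{h'}/\delta\rceil$-part Lagrange code. Its $n^{h'}$ descendants in the last layer of the block are assigned evaluations at distinct points.
4) Only the leaves store their assigned arrays.

**Distributed Gradient Aggregation:**

1) Each node $v$ in layer $l\le h$ is to obtain $G_v\mathbf g$, where $G_v$ has $\lceil p/m^l\rceil$ rows and is the identity at the master. To define these matrices, pad the parent's vector with zeros and cut it into $m$ equal pieces. Ask its children for the $n$ symbols of an $(n,m)$ Reed–Solomon encoding of the pieces. Any $m$ children then determine the parent's vector.
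2) Fix $v$ in layer $h$. Every head in the sub-tree of $v$ uploads $G_v\mathbf g_{\mathcal P}$, where $\mathcal P$ is its assigned array. Leaves compute this vector directly.
3) Every other node below layer $h$ concatenates and forwards the uploads of its $m$ non-straggling children.
4) A head above a block of $h'$ layers receives $m^{h'}$ evaluations of $G_v\mathbf g_{\mathcal P(z)}$ and interpolates.

**Lemma 2** (Achievability, adaptive). *Under the hypotheses of (5), there is an adaptive scheme satisfying (5).*

*Proof.* If $h>L$, the right side of (5) exceeds $1$, and it suffices to store $\mathcal D$ at every first-layer worker. Otherwise use the scheme above.

Interpolation succeeds by (2), because $\delta(\lceil m^{h'}/\delta\rceil-1)+1\le m^{h'}$. Uploads in layers $1,\dots,h$ have length at most $p$. Below them, the longest upload has length at most
$$m^{h-1}\lceil p/m^h\rceil\le 2p/m\le p.$$

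A block of $h'$ layers multiplies the size of the assigned arrays by at most $\delta m^{-h'}$, and there are at most $L/h$ blocks. Hence $r\le m^h\delta^{L/h}m^{-L}$. The choice of $h$ gives (5). ∎

### B. Measuring Spaces of Bilinear Forms

Fix $\theta$ and use $(e,X)$ as coordinates for the data. They range over all of $\mathbb R^d\times\mathbb R^{d\times p}$. To a twice continuously differentiable function $\phi$, associate the bilinear form
$$(e,X)\longmapsto \frac{\partial^2}{\partial a\,\partial b}\phi(ae,bX)\Big|_{a=b=0}.$$
This operation is linear in $\phi$ and leaves the entries of $\mathbf g$ unchanged. Let $\Gamma$ be the span of those entries.

Let $M_v$ be the span of the forms associated with the upload of $v$. Let $A_v$ be the space of all bilinear forms that depend only on $(C_ve,C_vX)$. For the master, set $M_v=\Gamma$ and $A_v=0$. Definition 1 gives, for every node and pattern,
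$$M_v\subseteq A_v+\sum_{u\text{ a non-straggling child of }v}M_u. \tag{6}$$

**Definition 2.** Let $M$ be a space of bilinear forms on a product of two finite-dimensional real spaces. A *cover* of $M$ consists of bases $(\xi_i)$ and $(\eta_j)$ of the two spaces and weights $\alpha_i,\beta_j\ge0$ such that
$$\alpha_i\beta_j\ge1\quad\text{whenever }B(\xi_i,\eta_j)\ne0\text{ for some }B\in M .$$
Its *cost* is $\frac12(\sum_i\alpha_i+\sum_j\beta_j)$. Let $\Psi(M)$ be the minimum cost of a cover.

The minimum exists because there are only finitely many zero patterns. The quantity $\Psi$ is a dual form of Strassen's upper support functional at the point $(\frac12,\frac12,0)$; see [13], and [14] for a recent study. Lemma 3 is essentially part of that theory. We prove it directly, starting from the following observation.

$(*)$ *Given a cover and a subspace $S$ of either argument space, we can change the basis on that side, keeping the weights, so that it contains a basis of $S$.*

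To see this, order the basis by increasing weight. Replace $\xi_i$ by a vector of $S$ in $\operatorname{span}(\xi_1,\dots,\xi_i)\setminus\operatorname{span}(\xi_1,\dots,\xi_{i-1})$ whenever one exists. This happens for exactly $\dim S$ indices. Each new vector is a combination of old vectors of no greater weight, so the result is still a cover.

**Lemma 3.**

*(i) If the forms in $M$ depend on their two arguments only through $a$ and $b$ linear functionals, respectively, then $\Psi(M)\le\sqrt{ab}$.*

*(ii) $\Psi(\Gamma)\ge d\sqrt p$.*

*(iii) $\Psi$ is monotone under inclusion, and $\Psi(V_1+\dots+V_q)\le\sum_i\Psi(V_i)$.*

*(iv) If $Z$ is a space of block-diagonal forms $B_1\oplus\dots\oplus B_q$, and $Z_i$ is the space of their $i$th blocks, then $\Psi(Z)\ge\sum_i\Psi(Z_i)$.*

*Proof.* (i) We may assume $a,b\ge1$. Choose bases in which the functionals vanish on all but at most $a$ and $b$ vectors. Give these vectors weights $\sqrt{b/a}$ and $\sqrt{a/b}$, respectively, and give the others weight zero.

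(ii) Take a cover with $\alpha_1\le\dots\le\alpha_d$. The matrices $X$ with $X^\top\xi_1=\dots=X^\top\xi_i=0$ form a subspace of codimension $pi$. Hence at least $pi$ of the $\eta_j$ lie outside it, and each of these has weight at least $1/\alpha_i$. In particular $\alpha_i>0$. Choosing $p$ new such vectors for each $i$ gives $\sum_j\beta_j\ge p\sum_i1/\alpha_i$. The cost is therefore at least $\frac12\sum_i(\alpha_i+p/\alpha_i)\ge d\sqrt p$.

(iii) Monotonicity is immediate. For subadditivity, take $q$ copies of each argument space. Let $\widehat V$ be the space of all forms $B_1\oplus\dots\oplus B_q$ with $B_i\in V_i$. The union of optimal covers of the $V_i$ is a cover of $\widehat V$.

By $(*)$, we may assume that each of its two bases contains a basis of the diagonal subspace $\{(x,\dots,x)\}$. Call these basis vectors *inner* and the others *outer*, and let $I$ and $O$ be their contributions to the cost. On the diagonals, $B_1\oplus\dots\oplus B_q$ restricts to $\sum_iB_i$. The inner vectors thus cover $\sum_iV_i$, and
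$$\Psi\Big(\sum_iV_i\Big)\le I,\qquad I+O=\sum_i\Psi(V_i). \tag{7}$$

(iv) By induction it suffices to treat $q=2$. Write the argument spaces as $S_1\oplus S_2$ and $Y_1\oplus Y_2$. By $(*)$, take an optimal cover whose bases contain bases of $S_1$ and of $Y_2$.

The $\eta_j$ outside $Y_2$ project to a basis of $Y_1$. For $\xi\in S_1$, the value $B(\xi,\eta)$ equals $B_1$ evaluated at $\xi$ and the projection of $\eta$. So the $\xi_i$ in $S_1$ and these projections cover $Z_1$. Symmetrically, the remaining vectors give a cover of $Z_2$. Each weight is used once. ∎

The next lemma is the source of the factor two.

**Lemma 4** (Halving). *Let $A$ and finitely many $M_u$ be spaces of forms, and put*
$$U_u=M_u\cap\Big(A+\sum_{u'\ne u}M_{u'}\Big).$$
*Then*
$$\Psi\Big(A+\sum_uU_u\Big)\le\Psi(A)+\frac12\sum_u\Psi(U_u).$$

*Proof.* Let $V_1,\dots,V_q$ list the spaces $U_u$ together with two copies of $A$. If $B_u\in M_u$ for all $u$ and $\sum_uB_u\in A$, then every $B_u$ lies in $U_u$. It follows that each $V_i$ is contained in the sum of the others.

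Take the cover of $\widehat V$ that gave (7). Let $Z\subseteq\widehat V$ consist of the forms with $\sum_iB_i=0$. By the previous paragraph, the $i$th blocks of $Z$ fill $V_i$. Lemma 3(iv) therefore gives $\Psi(Z)\ge I+O$.

Every form in $Z$ vanishes on each pair of inner vectors. For $\tau>1$, divide all inner weights by $\tau$ and multiply all outer weights by $\tau$. The product of weights does not decrease on any pair containing an outer vector, so we still have a cover of $Z$. Thus
$$I+O\le I/\tau+\tau O,$$
which rearranges to $I\le\tau O$. Letting $\tau\downarrow1$ gives $I\le O$. By (7), $\Psi(\sum_iV_i)\le\frac12\sum_i\Psi(V_i)$, which is the claim. ∎

### C. Converse

Normalize by $\psi=\Psi/(k\sqrt p)$. Lemma 3 gives
$$\psi(A_v)\le1,\qquad\psi(\Gamma)\ge1/r.$$
For each parent, *retain* $m+1$ children. We use only patterns in which the other $s-1$ children straggle, together with one retained child.

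**Lemma 5** (Converse, fixed). *Every fixed scheme has $r\ge r_{\mathsf{fix}}$.*

*Proof.* The spaces $M_v$ do not depend on the pattern. Fix a parent $v$, and let $u$ and $c$ range over its retained children. Define $U_u$ as in Lemma 4, with $A=A_v$.

Let $B\in M_v$. By (6), for every $c$ there is a representation
$$B=B_0^c+\sum_uB_u^c,\qquad B^c_0\in A_v,\quad B_u^c\in M_u,\quad B_c^c=0.$$
Fix one $c$. Subtracting the representation indexed by $u$ from the one indexed by $c$ shows that $B_u^c\in U_u$. Hence $M_v\subseteq A_v+\sum_uU_u$, and Lemma 4 gives
$$\psi(M_v)\le\psi(A_v)+\frac12\sum_u\psi(M_u).$$

Put $\lambda=(m+1)/2$. By induction, a worker of height $t$ has $\psi(M_v)\le1+\lambda+\dots+\lambda^t$. At the master we obtain $1/r\le\lambda+\dots+\lambda^L$. ∎

**Remark 5.** Lemma 5 extends in two directions.

First, it holds for $p\ge2$ if the master knows $X^\top y$, as is assumed in [8]. Set $y=0$ and let $\theta$ be the first unit vector. The first column of $X$ then plays the role of $e$, and the other $p-1$ columns play the role of $X$.

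Second, suppose the relays and the master may apply arbitrary twice continuously differentiable maps, while uploads are fixed and have length at most $p'$. By the chain rule, (6) remains true after enlarging $A_v$ to allow dependence on the first derivatives at the origin of its children's uploads. This adds at most $np'$ functionals on each side. So $\Psi(A_v)\le(k+np')\sqrt p$ at a worker, and $\Psi(A_v)\le np'\sqrt p$ at the master. The same proof gives $r\ge r_{\mathsf{fix}}-2np'/d$.

We turn to adaptive schemes. Let each parent choose its straggling retained child uniformly and independently. Then $M_v$ is a random space of dimension at most $p$, determined by the choices in the sub-tree of $v$.

If $v$ has height $t$, at most $1+m+\dots+m^t\le2m^t$ workers contribute to $M_v$. So its forms depend on $e$ through at most $2m^tk$ functionals. Expanding a basis of a subspace $E\subseteq M_v$ in these functionals shows that $E$ depends on $X$ through at most $2m^tk\dim E$ functionals. By Lemma 3(i),
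$$\psi(E)\le2m^t\sqrt{\dim E/p}. \tag{8}$$

An adaptive upload may contain forms that its recipients cannot use, so we measure only the part that meets a prescribed space. Define
$$\Phi(t,D)=\sup\ \mathbb E\,\psi\big(M_v\cap(W+A)\big).$$
The supremum is over nodes $v$ of height $t$ and non-random spaces $W,A$ with $\dim W\le Dp$ and $\psi(A)\le D$. The function $\Phi$ is non-decreasing in $D$. By (8), $\Phi(t,D)\le2m^t$. Taking $W=\Gamma$ at the master gives $1/r\le\Phi(L,1)$.

**Lemma 6.** *Let $1\le h\le t$ and $Q=(m+1)m^{h-1}$. Then*
$$\Phi(t,D)\le\frac Q2\,\Phi(t-h,D+Q)+D+Q+2m^{t-h}\sqrt{(m+1)QD}.$$

*Proof.* Fix $v$, $W$ and $A$ as in the definition of $\Phi(t,D)$. Condition on the choices of the parents at depths $0,\dots,h-2$ below $v$. These determine which nodes at depths $0,\dots,h-1$ are connected to $v$ through non-stragglers. There are at most $2m^{h-1}\le Q$ such nodes. Let $A'$ be the sum of $A$ and their spaces $A_w$, so that $\psi(A')\le D+Q$.

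Let $P$ be the set of the $m^{h-1}$ connected nodes at depth $h-1$. Let $u$ range over their $Q$ retained children, and put
$$U_u=M_u\cap\Big(A'+\sum_{u'\ne u}M_{u'}\Big).$$
The sum $\sum_{u'\ne u}M_{u'}$ has dimension at most $Qp$ and is independent of $M_u$. Hence $\mathbb E\psi(U_u)\le\Phi(t-h,D+Q)$. Lemma 4 gives
$$\mathbb E\,\psi\Big(A'+\sum_uU_u\Big)\le D+Q+\frac Q2\,\Phi(t-h,D+Q). \tag{9}$$

Now condition also on the choices inside the sub-trees of all the nodes $u$. The straggling children $c_1,c_2,\dots$ of the nodes of $P$ remain independent and uniform. Consider
$$F=\Big\{(B_u)\in\bigoplus_uM_u:\ \sum_uB_u\in W+A'\Big\}.$$
The tuples whose sum lies in $A'$ form a subspace of $F$ of codimension at most $\dim W$, and they satisfy $B_u\in U_u$ for all $u$. So the image $F_0$ of $F$ in $\bigoplus_uM_u/U_u$ has dimension at most $Dp$.

Let $F_i$ consist of the vectors of $F_{i-1}$ whose coordinate $c_i$ is zero, and let $F_*$ be the last of these spaces. Let $\nu_u$ be the dimension of the projection of $F_*$ on coordinate $u$.

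The drop $\dim F_{i-1}-\dim F_i$ is the dimension of the projection of $F_{i-1}$ on coordinate $c_i$. The child $c_i$ is uniform among $m+1$ siblings and independent of $F_{i-1}$, and $F_*\subseteq F_{i-1}$. Therefore the expected drop is at least $\frac1{m+1}\sum\mathbb E\nu_u$, where the sum is over these siblings. Adding over $i$ gives
$$\mathbb E\sum_u\nu_u\le(m+1)Dp. \tag{10}$$

Choose $E_u\subseteq M_u$ of dimension $\nu_u$ that maps onto the projection of $F_*$ on coordinate $u$. Let $B\in M_v\cap(W+A)$. Applying (6) through $h$ layers gives $B=B_0+\sum_uB_u$, where $B_0\in A'$, $B_u\in M_u$ and $B_{c_i}=0$ for all $i$. The tuple $(B_u)$ lies in $F$, and its image lies in $F_*$. Thus $B_u\in U_u+E_u$, and
$$M_v\cap(W+A)\subseteq A'+\sum_uU_u+\sum_uE_u .$$
By (8), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_u\psi(E_u)\le2m^{t-h}\sqrt{Q\,\mathbb E\sum_u\nu_u/p}\le2m^{t-h}\sqrt{(m+1)QD}.$$
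Subadditivity and (9) complete the proof. ∎

**Lemma 7** (Converse, adaptive). *Every adaptive scheme satisfies (4).*

*Proof.* Let $\ell=\lfloor L^{1/3}\rfloor$ and $J=\ell-1$. For $0\le j\le J$, put
$$t_j=L-\frac{\ell j(j+1)}2,\qquad D_j=3m^{j\ell},\qquad\gamma_j=\frac{\Phi(t_j,D_j)}{m^{t_j}}.$$
Since $L\ge\ell^3$, every $t_j$ is at least $\ell$.

For $1\le j\le J$, apply Lemma 6 with $t=t_{j-1}$, $D=D_{j-1}$ and $h=j\ell$. Here $Q\le\frac32m^{j\ell}$, so $D_{j-1}+Q\le D_j$. Dividing by $m^{t_{j-1}}$ gives
$$\gamma_{j-1}\le\tfrac34\gamma_j+3m^{-t_j}+3\sqrt3\,m^{-J/2}\le\tfrac34\gamma_j+7\left(\tfrac34\right)^J.$$
The last step uses $t_j\ge J+1$ and $m^{-1/2}<3/4$.

Since $\gamma_J\le2$, iteration yields $\gamma_0\le(2+28)(3/4)^J=40(3/4)^\ell$. Finally, $1/r\le\Phi(L,1)\le\gamma_0m^L$. ∎

## V. Numerical Comparison

The table evaluates (1) and (3) for the tree used in the experiments of [1], with $n=12$ and $L=2$. In every column $m$ is odd, so the last row is the exact optimum among fixed schemes for least squares.

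| $s$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $r_{\mathsf{TGC}}$ (uncoded data) | 1/42 | 1/12 | 1/6 | 4/15 | 25/66 |
| $r_{\mathsf{fix}}$ (coded data) | 1/42 | 1/30 | 1/20 | 1/12 | 1/6 |

These are computed loads, not measured running times. The additional gain from the adaptive scheme appears only in deep trees, and we have not studied the numerical conditioning of either construction.

Two gaps remain. Theorem 1 does not give the exact load when $m$ is even and $s\ge2$. Theorem 2 shows that the adaptive overhead is a stretched exponential in $L$, but it leaves the exponent between $1/3$ and $1/2$.

## References

[1] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Tree gradient coding," *ISIT*, 2019.

[2] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "CodedReduce: A fast and robust framework for gradient aggregation in distributed learning," arXiv:1902.01981, 2019.

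[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[4] E. Bhattacharya, U. Tiwari, R. Shah, and A. Thomas, "Improved tree gradient coding with non-uniform computation load," *ICC*, 2021.

[5] W. Tang et al., "Design and optimization of hierarchical gradient coding for distributed learning at edge devices," arXiv:2406.10831, 2024.

[6] A. Gholami, T. Jahani-Nezhad, K. Wan, and G. Caire, "Hierarchical gradient coding: From optimal design to privacy at intermediate nodes," arXiv:2502.18251, 2025.

[7] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[8] S. Li, S. M. M. Kalan, Q. Yu, M. Soltanolkotabi, and A. S. Avestimehr, "Polynomially coded regression: Optimal straggler mitigation via data encoding," arXiv:1805.09934, 2018.

[9] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security and privacy," *AISTATS*, 2019.

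[10] H. Park, K. Lee, J. Sohn, C. Suh, and J. Moon, "Hierarchical coding for distributed computing," *ISIT*, 2018.

[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," arXiv:1801.07487, 2018.

[12] H. Randriambololona, "An upper bound of Singleton type for componentwise products of linear codes," *IEEE Transactions on Information Theory*, 2013.

[13] V. Strassen, "Degeneration and complexity of bilinear maps: Some asymptotic spectra," *Journal für die reine und angewandte Mathematik*, vol. 413, 1991.

[14] J. Alman, B. Li, and K. Pratt, "The edge of the asymptotic spectrum of tensors," arXiv:2604.01386, 2026.
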